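# The least shape index for zero-energy cell rearrangements in the convex vertex model of confluent tissues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean field model proposed by Urbani describes the rigidity transition of confluent tissues as the satisfiability transition of an underconstrained problem with equality constraints. It also suggests that ergodicity is broken inside the satisfiable (SAT) phase. We ask how much of this picture can be proved for the two-dimensional microscopic models, with convex cells, identical targets and periodic boundary conditions.

For the vertex model we prove that the least target shape index at which cells can exchange neighbors at zero energy is exactly that of the regular pentagon, $s_5=3.8119\ldots$ Below $s_5$ only honeycomb networks are satisfiable. At $s_5$, and on an interval above it, we construct exponentially many satisfiable networks joined by local zero-energy rearrangements. The entropy of satisfiable networks therefore jumps at $s_5$. Honeycomb states remain unable to rearrange up to shape index $3.814$, so just above $s_5$ the zero-energy set has both frozen and rearranging components. Finally, although the Voronoi model has as many constraints as degrees of freedom, we show that it has exponentially many zero-energy networks for every shape index in $[3.89,4]$.

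## I. Introduction

A confluent epithelium is commonly modeled as a tessellation of the plane in which each cell has a preferred area and a preferred perimeter [1, 2]. The dimensionless combination of the two is the target shape index $s_0$. Cells move past each other through T1 transitions, in which an edge shrinks to a point and reopens between two other cells. In simulations of the vertex model, Bi, Lopez, Schwarz and Manning found that the energy barriers for these transitions vanish at $s_0=3.813\pm0.005$ [3]. A similar value was measured in airway epithelia [4].

Urbani [5] proposed to view the zero temperature problem as a continuous constraint satisfaction problem (CCSP). He replaced areas and perimeters by random functions and solved the resulting model with the replica method. Three features of his picture concern us here. Rigidity is identified with unsatisfiability. The part of the SAT phase next to the transition is not ergodic. And a SAT phase is expected only when there are fewer constraints than degrees of freedom.

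The first feature cannot hold literally in the vertex model, because deformed honeycombs satisfy all constraints as soon as $s_0\geq 3.7224\ldots$ [2, 6]. If $3.81$ is a satisfiability threshold, it must be the threshold of a finer question: which *networks* of cells are satisfiable, and can one pass between them at zero energy?

It was observed in [3] that a T1 transition among hexagons creates pentagons, which cannot meet their targets below $3.8119\ldots$ This is only a necessary condition. At that value every pentagon must be regular, and the surrounding cells must close up around it while also meeting their targets exactly.

We show that this can be done, so the pentagon bound is sharp. We also show that it cannot be done starting from a honeycomb. For the Voronoi model we show that constraint counting does not exclude an extensive ground state entropy. These are statements about the set of all zero-energy states. We do not determine which states a quench selects.

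Section II defines the models, states the results and discusses earlier work. Section III contains the proofs. Two steps need the numerical values of explicit algebraic expressions, which are given in the appendices.

## II. Satisfiability in models of confluent tissues

### A. Vertex and Voronoi models

A *state* is a periodic tiling of the plane by convex polygons, with $M$ cells on a flat torus of area $M$. Its vertices are the points belonging to at least three cells, and its edges are the segments of cell boundary between them. Flat angles are allowed. The *network* of a state is its combinatorial structure of vertices, edges and cells on the torus. A network is a *honeycomb* if all vertices have degree three and all cells have six edges.

With the target area set to one, the energy is

$$H=\frac12\sum_{i=1}^M\left[k_A(A_i-1)^2+k_P(P_i-s_0)^2\right],\qquad k_A,k_P>0, \tag{1}$$

where $A_i$ and $P_i$ are the area and perimeter of cell $i$.

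In the vertex model the vertices move continuously. The network changes only when edges shrink to zero length, or by the reverse process. A *zero-energy T1 transition* is a path with $H=0$ along which an edge shrinks to a fourfold vertex and reopens between the other two cells.

In the Voronoi model the state must be the Voronoi tessellation of $M$ distinct centers. There are then $2M$ coordinates and $2M$ constraints.

A polygon of unit area with at most $k$ sides has perimeter at least

$$s_k=2\sqrt{k\tan(\pi/k)}, \tag{2}$$

with equality only for the regular $k$-gon [7]. In particular $s_6=3.7224\ldots$ and $s_5=3.811935\ldots$

### B. The entropy of satisfiable networks

Let $\mathcal N_M(s_0)$ be the number of non-isomorphic networks with $M$ cells that are realized by a zero-energy state on some torus. We define

$$\Sigma(s_0)=\limsup_{M\to\infty}\frac1M\ln\max\{1,\mathcal N_M(s_0)\}. \tag{3}$$

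We start from the elementary lower bound.

**Theorem 1.** *If $s_0<s_5$, every zero-energy state has a honeycomb network. Hence there is no zero-energy T1 transition, $\mathcal N_M(s_0)\leq M^2$, and $\Sigma(s_0)=0$.*

Our main result is that this bound is attained.

**Theorem 2.** *There is $\delta\in(0,0.002)$ such that, for each $s_0\in[s_5,s_5+\delta]$, there is $t_0>0$ with the following property. For every $n\geq1$, some rectangular torus with $M=112n^2$ cells carries a continuous family of zero-energy states of the vertex model, indexed by*

$$(t_1,\ldots,t_{n^2})\in[-t_0,t_0]^{n^2}.$$

*Each $t_j$ affects at most 26 cells. Its passage through zero is a T1 transition of an edge of length $|t_j|$. The states with all $t_j\neq0$ realize at least $2^{n^2}/(12M)$ non-isomorphic networks, all with threefold vertices. In particular $\Sigma(s_0)\geq(\ln2)/112$.*

Thus $s_5$ is the least shape index admitting a zero-energy T1 transition, and $\Sigma$ is discontinuous there. The edge length $t_0$ does not depend on the system size.

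**Theorem 3.** *There is $\ell_0>0$ such that, for $s_0\leq3.814$, every edge of every zero-energy honeycomb state is longer than $\ell_0$. Each torus in Theorem 2 carries such a state at the same $s_0$. No zero-energy path joins it to the states of Theorem 2, however the cells are labeled.*

**Theorem 4.** *Let $s_0\in[3.89,4]$ and $n\geq1$. The zero-energy states of the Voronoi model on the square torus with $M=64n^2$ cells realize at least $2^{n^2}/(12M)$ non-isomorphic networks.*

Theorem 1 also applies to Voronoi tessellations. In that model the onset of a positive network entropy therefore lies between $3.81$ and $3.89$.

### C. Related work

The ordered ground states of the vertex model were studied in [2], and their description in terms of geometric compatibility is due to [6]. The rigidity point of quenched disordered networks is analyzed in [8].

The role of the pentagon was proposed in [3], using a cluster of four hexagons. Theorem 1 is that observation combined with Euler's formula, and we claim little novelty for it. For the converse, [3] argues that pentagons cost no energy above $s_5$, without examining whether the cells fit together.

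Sahu, Kang, Erdemci-Tandogan and Manning [9] computed T1 barriers in the honeycomb numerically and supported the result with a single-cell ansatz. They concluded that ordered and disordered tissues lose their barriers at the same, or very nearly the same, shape index. Theorems 2 and 3 show that the honeycomb threshold exceeds the least possible one by more than $0.002$.

Tilings made only of convex unit-area pentagons cannot reach $s_5$, since their mean perimeter is at least $3.863\ldots$ [10]. Our tiling mixes regular pentagons with four kinds of hexagons.

For the Voronoi model, Sussman and Merkel [11] found only rigid minima in simulations up to $s_0\simeq3.87$ and explained this by constraint counting. The hierarchy of these minima was studied in [12]. Theorem 4 concerns exact ground states and does not assert that they are floppy. Its proof adapts the classical device of turning a patch with a symmetric outline inside a tiling [13]. Independent local moves are also a standard way to obtain a positive tiling entropy; see [14] for a recent use at fixed connectivity.

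Later work on the mean field model, such as [15, 16], treats random constraints and does not apply to tessellations. To our knowledge, the following outcomes of the present analysis are new:

- an exact zero-energy T1 transition at $s_0=s_5$, and the resulting jump of $\Sigma$;
- the coexistence of frozen and rearranging components in the SAT phase of the vertex model;
- an extensive ground state entropy for the two-dimensional Voronoi model on an interval of shape indices.

## III. The zero-energy states

### A. A simple case: below the pentagon value

Let a network have $V$ vertices and $E$ edges. Euler's formula $V-E+M=0$ and the degree bound $2E\geq3V$ give

$$2E\leq6M, \tag{4}$$

with equality only if all vertices have degree three. If $H=0$ and $s_0<s_5$, every cell has at least six edges by Eq. (2). Equality must then hold in Eq. (4), and the network is a honeycomb.

A honeycomb on the torus is the quotient of the hexagonal tiling by a sublattice of index $M$ of its translations [17]. The number of such sublattices is the sum of the divisors of $M$, which is at most $M^2$. This proves Theorem 1. ∎

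### B. A SAT state at the pentagon value

We now build a zero-energy state at $s_0=s_5$ that contains fourfold vertices. Most constraints will be solved one cell at a time, by placing the last free vertex of that cell.

Let $\alpha,\beta$ be two points and put $c=|\beta-\alpha|$. Let $T,S>0$ satisfy

$$\Delta=S^2-c^2-4T^2/c^2>0. \tag{5}$$

With $J(x,y)=(y,-x)$, define

$$\Phi_\pm(\alpha,\beta;T,S)=\frac{\alpha+\beta}{2}+\frac{T}{c^2}J(\beta-\alpha)\pm\frac{S}{2c}\sqrt{\frac{\Delta}{S^2-c^2}}\,(\beta-\alpha). \tag{6}$$

This point lies at distance $T/c$ to the right of the line from $\alpha$ to $\beta$. It also lies on the ellipse with foci $\alpha,\beta$ and major axis $S$. It therefore forms with $\alpha,\beta$ a triangle of area $T/2$ whose two new sides have total length $S$.

**The pattern.** Take the box $[0,w]\times[0,h]$ with $h=7/w$. A prime denotes the half-turn about its center, $v'=(w,h)-v$. A bar denotes reflection in $y=0$, and a tilde denotes reflection in $x=w$.

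Let $\ell=s_5/5$ be the side of the regular pentagon of unit area. Define the points

$$\begin{aligned}
o&=(0,0), & b&=(w-\ell/2,\ 0.88),\\
p&=(w-1.698,\ 0), & m&=(w-\ell\cos36^\circ,\ 0.88+\ell\sin72^\circ),\\
e&=(w-0.45,\ 0), & a&=(w,\ 0.88+\ell\sin72^\circ+\ell\sin36^\circ).
\end{aligned} \tag{7}$$

The three decimal constants are exact. Three further points $u,z,g$ are fixed below. The cells, with vertices listed counterclockwise, are

$$\begin{aligned}
Q&=(b,\tilde b,\tilde m,a,m), & U&=(e,\tilde e,\tilde u,\tilde b,b,u), & Z&=(\bar z,\bar u,e,u,z,p),\\
Y&=(o,p,z,g,m',a'), & G&=(z,u,b,m,g',g).
\end{aligned} \tag{8}$$

The cell $Q$ is a regular pentagon standing on top of $U$, and the right wall bisects both. The bottom wall bisects $Z$. The cell $Y$ fills the lower left corner, and $G$ meets $G'$ at the center.

The box thus consists of $Y,G,Y',G'$ and one half of each of $Q,U,Z,Q',U',Z'$. Repeated reflection in its walls extends the pattern to the plane. Four copies of $Y$ meet at $o$.

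**Solving the constraints.** We set successively

$$\begin{aligned}
u&=\Phi_+\big(b,e;\ 1-0.88(0.45+\ell/2),\ \ 2\ell-0.45\big),\\
z&=\Phi_+\big(u,p;\ 1-1.248\,u_y,\ \ \tfrac52\ell-|u-e|\big),\\
g&=\Phi_-\big(z,m';\ 2-2\,\mathrm{area}(o,p,z,m',a'),\ \ 4\ell-|p|-|z-p|-|a'|\big).
\end{aligned} \tag{9}$$

The first line gives each half of $U$ area $1/2$ and a share $5\ell/2$ of the perimeter. The second does the same for $Z$. The third gives $Y$ area $1$ and perimeter $5\ell$. Since the box has area $7$, the cell $G$ also has area $1$. Only the constraint $P_G=s_5$ remains, and $w$ is still free.

**Lemma 1.** *For all $w\in I=[2.5743,\,2.5745]$, the three discriminants in Eq. (9) are positive and the polygons in Eq. (8) are strictly convex. The difference $P_G-s_5$ is positive at the left end of $I$ and negative at the right end.*

This is verified in Appendix A.

The pieces do tile the box. They are positively oriented, each interior edge is traversed once in each direction, and the remaining edges run once around the boundary. Their winding numbers therefore sum to one inside the box and to zero outside.

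By the intermediate value theorem, some $w\in I$ has $P_G=s_5$. This gives a zero-energy state, which we call $\mathcal T$.

### C. Rearrangements at zero energy

We must now open the vertex $o$ and restore all constraints by a local correction.

Let $\mathcal V$ consist of the vertices of $Z$ and $Z'$, the points $g$ and $g'$, and the mirror images of these 14 points in $x=0$. Let $\mathcal C$ be the set of cells with a vertex in $\mathcal V$. It consists of

$$Z,\ Y,\ \bar Y,\ G,\ \bar G,\ U,\ \bar U,$$

their images under the half-turn, and the mirror images of these 14 cells in $x=0$. Two of the cells, $U'$ and $(\bar U)'$, are their own mirror images, so $|\mathcal C|=26$. The set $\mathcal C$ contains the four cells around $o$ and no pentagon.

**Lemma 2.** *For $w\in I$, consider the map from the positions of the vertices in $\mathcal V$ to $(A_C,P_C)_{C\in\mathcal C}$, with all other vertices fixed. Its differential is onto the hyperplane $\sum_{C\in\mathcal C}\mathrm dA_C=0$.*

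In mechanical terms, the only state of self-stress of the patch is a uniform pressure. The proof is in Appendix B.

**Opening the vertex.** For $t\geq0$, replace $o$ by the two vertices $\pm t(1,1)/\sqrt8$, joined by an edge of length $t$. Attach the upward and rightward edges to the first vertex, and the downward and leftward edges to the second.

The areas and perimeters of the cells in $\mathcal C$ are given by expressions that extend smoothly across $t=0$. The sum of these areas is constant. By Lemma 2 and the implicit function theorem, the vertices in $\mathcal V$ can be moved continuously with $t\in[0,t_0]$ so that every area and perimeter keeps its value.

For small $t_0$ all cells remain convex, because the four new angles are close to $135^\circ$ and the others change little. The cells in the second and fourth quadrants become heptagons sharing the new edge. For $t<0$ we take the mirror image in $x=0$, in which the other two cells share the edge. This is a zero-energy T1 transition.

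The tiling $\mathcal T$ is invariant under translation by $(4w,0)$ and $(0,4h)$. The cells of $\mathcal C$ lie in the region $|x|<2w$, $-h<y<2h$, so the corresponding translates of $\mathcal C$ are disjoint. On the torus of size $4nw\times4nh$, which has $112n^2$ cells, we can therefore perform $n^2$ such transitions independently.

**Targets above $s_5$.** Replace $Q$ by its image under the area-preserving map $\mathrm{diag}(\lambda,1/\lambda)$, centered at the midpoint of its base. Its perimeter $s(\lambda)$ is continuous in $\lambda$ and exceeds $s_5$ for $\lambda\neq1$. Define $u,z,g$ by Eq. (6) as before, with the values of $T$ and $S$ that give area $1$ and perimeter $s(\lambda)$.

The conclusions of Lemmas 1 and 2 are open conditions and $I$ is compact, so they persist for $\lambda$ near $1$. The whole construction therefore works for every $s_0$ in some interval $[s_5,s_5+\delta]$. We may take $\delta<0.002$.

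**Counting networks.** We use the following observation here and in Sec. III E.

**Lemma 3.** *Consider $2^K$ networks on the same $M$ labeled cells, obtained from $K$ binary choices. Suppose that a connected set of cells has the same cyclic lists of neighbors in all of them. Suppose also that each choice can be read from the number of edges of a cell adjacent to this set. Then at least $2^K/(12M)$ of the networks are pairwise non-isomorphic.*

*Proof.* A flag is a cell together with one of its edges and an orientation of that edge. Mark a flag in the connected set. An isomorphism between two of the networks that preserves the marked flag fixes its cell and the neighbors of that cell. Continuing across edges, it fixes the whole connected set and all cells adjacent to it. The two networks then come from the same choices.

The $2^K$ marked networks are therefore distinct. By Eq. (4), a network has only $4E\leq12M$ flags that can be marked. ∎

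In our family, only the four cells around each opened vertex change their neighbors. The remaining cells form a connected set. The sign of $t_j$ determines whether the corresponding translate of $Y$ has six or seven edges. Lemma 3 with $K=n^2$ completes the proof of Theorem 2. ∎

### D. The frozen component of the SAT phase

Lhuilier's inequality [7] states that a convex polygon with exterior angles $\epsilon_j$ satisfies

$$P^2\geq4A\sum_j\tan(\epsilon_j/2).$$

Consider a convex polygon of unit area with at most $k$ vertices and an interior angle $\theta$ at one of them. The other exterior angles sum to $\pi+\theta$. Convexity of the tangent then gives

$$P\geq F_k(\theta)=2\left[\cot\frac\theta2+(k-1)\tan\frac{\pi+\theta}{2(k-1)}\right]^{1/2}. \tag{10}$$

Differentiation shows that $F_k$ decreases for $\theta<\pi(k-2)/k$. Moreover,

$$F_5(101^\circ)=3.8148\ldots,\qquad F_6(79^\circ)=3.8162\ldots \tag{11}$$

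Suppose that zero-energy honeycomb states with $s_0\leq3.814$ had arbitrarily short edges. Translate such an edge to the origin and consider the four cells touching it. Their diameters are bounded, so along a subsequence their vertices converge.

The limits are four convex polygons with disjoint interiors, unit area, perimeter at most $3.814$, and a vertex at the origin. The two that shared the edge have at most five vertices, so their angles at the origin exceed $101^\circ$ by Eqs. (10) and (11). The other two have at most six vertices, so their angles exceed $79^\circ$. The four angles sum to more than $360^\circ$, which is impossible. This gives $\ell_0$.

It follows that a zero-energy path starting from a honeycomb never changes its network. It cannot reach the states of Theorem 2, which contain pentagons.

It remains to put a honeycomb on the same torus. The lattice generated by $(w/2,0)$ and $(w/4,2h/7)$ has unit covolume and contains $(4w,0)$ and $(0,4h)$. For $0<d<2h/7$, its translates of the hexagon with vertices

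$$(\pm w/4,\ \pm d/2),\qquad \big(0,\ \pm(2h/7-d/2)\big)$$

tile the plane. This hexagon is convex and has perimeter

$$2d+4\sqrt{(w/4)^2+(2h/7-d)^2}.$$

The perimeter is below $3.79$ at $d=0.4$ and exceeds $4.1$ as $d\to2h/7$. It therefore equals $s_0$ for some $d$. This proves Theorem 3. ∎

### E. The isostatic Voronoi model

We use a standard consequence of the Delaunay criterion. Suppose that a periodic edge-to-edge tiling consists of cyclic polygons, each containing its circumcenter, possibly on its boundary. Then the Voronoi cell of a vertex is a union of quadrilaterals, one for each incident tile. Each is spanned by the vertex, the midpoints of the two adjacent sides, and the circumcenter. The area and perimeter of the cell are thus sums of contributions from the incident corners, and do not depend on their order.

**The starting state.** Take the hinged tiling by large squares of side $\sqrt2$, small squares of side $1$, and parallelograms with sides $\sqrt2,1$ and angle $\gamma\in[60^\circ,90^\circ]$. At each vertex a large and a small square are separated by two parallelograms. The tiling is invariant under quarter-turns about the centers of the squares.

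Cut every parallelogram along the diagonal opposite to its angles $\gamma$. The resulting triangles have squared sides $1$, $2$ and $3-2\sqrt2\cos\gamma\in(1,3]$. They are not obtuse, and the angle opposite to the side $\sqrt2$ is acute.

Use the vertices of this tiling as Voronoi centers. Each center receives one corner of each kind of square and each of the three corners of the triangle. Let $R$ and $r$ be the circumradius and inradius of the triangle. By Carnot's theorem, the distances from its circumcenter to its sides sum to $R+r$. All cells therefore have

$$A=\frac34+\frac{\sin\gamma}{\sqrt2},\qquad P=1+\sqrt2+2(R+r). \tag{12}$$

The ratio $P/\sqrt A$ equals $3.885\ldots$ at $\gamma=60^\circ$ and $4$ at $\gamma=90^\circ$. After rescaling, we obtain a zero-energy state for every $s_0\in[3.89,4]$.

**A local move.** Join a large square to its four adjacent parallelograms and to the nearer halves of the four small squares at its corners. The union is an octagon $v_0v_1\ldots v_7$. Its sides are alternately long sides of parallelograms and diagonals of small squares, so all have length $\sqrt2$.

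The quarter-turn about the center preserves the tiles inside the octagon and sends $v_j$ to $v_{j+2}$. Both the center and $v_1$ are equidistant from $v_0$ and $v_2$. Hence reflection in the line through the center and $v_1$ sends $v_j$ to $v_{2-j}$ and preserves the outline.

Reflect the contents of the octagon and leave the exterior unchanged. Every tile still contains its circumcenter. The four interior centers keep their corners. The center $v_j$ receives the interior corners that belonged to $v_{2-j}$. These are congruent to its former ones, because the two indices have the same parity. Every area and perimeter is therefore unchanged.

The network does change. Before the move, four sides of the octagon separated two halves of a square, and were dual to Voronoi edges of length zero. After the move, every side separates tiles with different circumcenters. Each $v_j$ gains one neighbor.

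The large squares form a square lattice with four centers per site. On a torus of $4n\times4n$ sites, allow the move at the $n^2$ sites whose coordinates are multiples of four. These octagons are disjoint. The cells whose centers lie outside the closed octagons keep their neighbors and form a connected set. Lemma 3 proves Theorem 4. ∎

## IV. Discussion and conclusions

We have shown that $3.8119\ldots$ is an exact satisfiability threshold of the convex vertex model. It is the least shape index at which a network other than a honeycomb is satisfiable, at which a T1 transition can cost no energy, and at which the network entropy is positive. No lower bound valid for all networks can improve on the pentagon.

This gives a precise microscopic meaning to the identification of rigidity with unsatisfiability in [5]. Theorem 3 shows that the SAT phase fails to be ergodic even where free rearrangements exist. It does not establish the hierarchical organization of a Gardner phase. Theorem 4 shows a limit of the constraint counting behind the mean field model, since an isostatic tissue can have an extensive ground state entropy.

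Several questions remain open. We have proved $\Sigma>0$ on $[s_5,s_5+\delta]$, with $\delta$ not computed, and on $[3.89,4]$. We expect it for all $s_0\geq s_5$. Our states are local modifications of crystals, and we have not shown that their cells can travel arbitrarily far. The least shape index for unbounded motion at zero energy may be larger than $s_5$. Finally, the exact onset of positive network entropy in the Voronoi model remains to be found.

## Appendix A: Evaluation of the construction

We prove Lemma 1 by evaluating Eq. (9). The decimals below are rounded values of exact algebraic expressions, with $\ell=0.762387055\ldots$

The first two steps do not depend on $w$, apart from a translation.

| Point | $T$ | $S$ | $c^2$ | $\Delta$ | Position |
|---|---|---|---|---|---|
| $u$ | 0.2685497 | 1.0747741 | 0.7791343 | 0.005753 | $(w-0.724094,\ 0.397444)$ |
| $z$ | 0.5039899 | 1.4231743 | 1.1064541 | 0.000701 | $(w-1.410283,\ 0.634909)$ |

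The resulting edge lengths are

$$|u-e|=0.482793,\quad|u-b|=0.591981,\quad|z-u|=0.726116,\quad|z-p|=0.697058.$$

In the third step,

$$\begin{aligned}
S&=6.103683-w-h,\\
c^2&=(w-2.027067)^2+(h-2.239982)^2,\\
T&=0.970164\,w+0.793499\,h-4.527554.
\end{aligned} \tag{A1}$$

The cells $G$ and $Y$ have three edge lengths in common, and $P_Y=s_5$. Subtracting their perimeters gives

$$\begin{aligned}
P_G-s_5&=|g-g'|+|z-u|+|u-b|-|p|-|z-p|-|a'|\\
&=|g-g'|+4.372232-w-h.
\end{aligned} \tag{A2}$$

At the ends of $I$ we obtain the following values, with errors below $3\times10^{-5}$.

| $w$ | $S$ | $c^2$ | $T$ | $g$ | $P_G-s_5$ |
|---|---|---|---|---|---|
| 2.5743 | 0.81020 | 0.52910 | 0.12761 | $(1.06138,\ 0.95798)$ | $+0.00019$ |
| 2.5745 | 0.81021 | 0.52912 | 0.12764 | $(1.06117,\ 0.95823)$ | $-0.00012$ |

This is the required change of sign. As a check that needs less precision, Eq. (A2) equals $+0.0066$ at $w=2.57$ and $-0.0086$ at $w=2.58$.

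On $I$ we have $-1.06<\mathrm dh/\mathrm dw<-1.05$. Equation (A1) then shows that $S$, $c^2$ and $T$ are increasing, so each lies between its endpoint values. It follows that $\Delta>0.004$ throughout $I$.

The directions of the successive edges in Eq. (8) are as follows, to within one degree throughout $I$.

| Cell | Edge directions in degrees |
|---|---|
| $U$ | 0, 55, 125, 180, 235, 305 |
| $Z$ | 19, 55, 125, 161, 246, 294 |
| $Y$ | 0, 66, 108, 161, 216, 270 |
| $G$ | −19, 55, 108, 161, 241, 288 |

Each sequence turns once around the circle, in steps strictly between $0^\circ$ and $180^\circ$. All four hexagons are therefore strictly convex and positively oriented. ∎

## Appendix B: Absence of self-stress

We prove Lemma 2 through the usual duality between displacements and self-stresses [18]. Suppose that

$$\sum_{C\in\mathcal C}\left(\tau_C\,\mathrm dP_C+\Pi_C\,\mathrm dA_C\right)=0 \tag{B1}$$

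for all displacements of $\mathcal V$. We must show that all $\tau_C$ vanish and all $\Pi_C$ are equal.

**Eliminating the pressures.** Take an edge with both ends in $\mathcal V$. Move each end parallel to the chord joining its two other neighbors. This preserves the areas of the two cells at the ends of the edge. Choose the ratio of the velocities so that one of the two cells along the edge also keeps its area to first order. The other then does too, and the pressures drop out of Eq. (B1).

For the edges $pz$, $zu$, $ue$ and $zg$, the velocities are

$$\begin{aligned}
\dot p&=\bar z-o, & \dot z&=-1.72\,(u-g);\\
\dot z&=g-p, & \dot u&=-0.967\,(b-e);\\
\dot u&=b-z, & \dot e&=-0.952\,(\tilde e-\bar u);\\
\dot z&=u-p, & \dot g&=-1.097\,(g'-m').
\end{aligned}$$

The numerical factors are the rounded values of the ratios just defined. An edge $\alpha\beta$ changes length at the rate $(\dot\beta-\dot\alpha)\cdot(\beta-\alpha)/|\beta-\alpha|$. With the coordinates of Appendix A, Eq. (B1) gives

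$$0.250\,\tau_Y+0.105\,\tau_{\bar Y}+0.955\,\tau_Z+0.267\,\tau_G=0, \tag{B2}$$

$$0.092\,\tau_Y+0.640\,\tau_Z+0.230\,\tau_G+0.069\,\tau_U=0, \tag{B3}$$

$$0.096\,\tau_G-0.760\,\tau_Z-0.383\,\tau_U+0.172\,\tau_{\bar U}=0, \tag{B4}$$

$$-0.390\,\tau_Y-0.026\,\tau_Z-0.151\,\tau_G+0.408\,\tau_{G'}=0. \tag{B5}$$

Each coefficient is correct to within $0.003$ for all $w\in I$. The inequalities below allow for this error.

**The part that is odd under reflection.** By symmetry, Eqs. (B2)–(B4) also hold with barred and unbarred cells exchanged, where $\bar Z=Z$. Subtract the two sets of equations and write $d_C=\tau_C-\tau_{\bar C}$. This gives

$$\begin{aligned}
0.145\,d_Y+0.267\,d_G&=0,\\
0.092\,d_Y+0.230\,d_G+0.069\,d_U&=0,\\
0.096\,d_G-0.555\,d_U&=0.
\end{aligned}$$

The first and third equations give $d_Y=-\mu\,d_G$ with $0<\mu<2$, and $d_U=\nu\,d_G$ with $\nu>0$. In the second, the resulting coefficient of $d_G$ exceeds $0.227-2\times0.095>0$. Hence $d_G=d_Y=d_U=0$.

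**The even part.** We can now solve Eq. (B2) for $\tau_Y$ and Eq. (B4) for $\tau_U$. Substitution into Eq. (B3) gives

$$c_Z\tau_Z+c_G\tau_G=0,\qquad 0.105<c_Z<0.18<c_G<0.205.$$

Thus $\tau_Z=-\zeta\tau_G$ with $1<\zeta<2$. Equation (B2) then gives $\tau_Y=\eta\tau_G$ with $\eta>1.8$, and Eq. (B5) gives

$$\tau_{G'}=\kappa\,\tau_G,\qquad\kappa>1.5.$$

The approximate values are $\zeta=1.3$, $\eta=2.9$ and $\kappa=3.0$.

The half-turn is a symmetry of the tiling, so the same argument applied to $Z'$ gives $\tau_G=\kappa\tau_{G'}$. Since $\kappa^2\neq1$, both tensions vanish. The relations above then make all 14 tensions on this side of the patch vanish. Reflection in $x=0$ gives the same conclusion for the rest of $\mathcal C$.

**The pressures.** At each vertex of $\mathcal V$, the three area gradients sum to zero. Any two of them are independent, because the three neighboring vertices are not collinear. Equation (B1) therefore forces the three pressures to agree. This makes $\Pi$ constant on each side of the patch, and the two sides share the cell $U'$. ∎
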